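\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of Fast Inverse-Free Diagonalization for Definite Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of a theorem of Demmel, Dumitriu, and
Schneider: in exact arithmetic, a randomized inverse-free algorithm can
diagonalize any $n\times n$ definite pencil to accuracy $\xi$ in nearly matrix
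multiplication time. The original argument combines pseudospectral shattering,
a weighted Halley iteration, and randomized rank-revealing factorizations. We
replace all three with one telescoping identity, which shows that subspace
iteration stopped at a random time yields nearly invariant subspaces, whatever
the eigenvalue gaps. Repeated squaring reaches that time in logarithmically
many steps. The resulting operation count is $O(n^{\omega_0}\log(n/\xi))$,
where $O(n^{\omega_0})$ is the cost of a matrix product. This improves on the
original bound by a factor of $\log\log(n/\xi)$.
\end{abstract}

{\small
\noindent\textbf{Keywords:} Definite pencil, Crawford number, subspace
iteration, repeated squaring, inverse-free algorithm

\noindent\textbf{MSC Class:} 15A22, 65F15, 68W20\par}

\section{Introduction}\label{sec:intro}

A pencil $(A,B)$ of $n\times n$ Hermitian matrices is called \emph{definite}
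when its \emph{Crawford number}
\begin{equation}
  \gamma(A,B)=\min_{\|x\|_2=1}|x^H(A+iB)x|
\end{equation}
is nonzero. For such a pencil, solving the generalized eigenvalue problem
$Av=\lambda Bv$ amounts to finding an invertible $X$ that makes both $X^HAX$
and $X^HBX$ diagonal. We study the approximate version of this task. Given
$\|A\|_2,\|B\|_2\le1$, a lower bound $0<\gamma\le\gamma(A,B)$, and a tolerance
$\xi\in(0,1)$, we want an invertible $X$ with unit columns and real diagonal
$\Lambda_A,\Lambda_B$ such that
\begin{equation}\label{eq:goal}
  \|X^HAX-\Lambda_A\|_2\le\xi
  \quad\text{and}\quad
  \|X^HBX-\Lambda_B\|_2\le\xi .
\end{equation}
Either matrix may be indefinite or singular.

Demmel, Dumitriu, and Schneider \cite[Corollary 4.4]{DDS} proved that, when
$\xi<n\gamma/\sqrt2$, an inverse-free, exact-arithmetic algorithm achieves
\eqref{eq:goal} with probability $1-O(n^{-1})$ in
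\begin{equation}\label{eq:old}
  O\Big(n^{\omega_0}\log(n/\xi)\,
  \log\big(\log(n/\xi)+\log(n)\log(\gamma^{-1})\big)\Big)
\end{equation}
operations.\footnote{The unit length of the columns of $X$ appears in their
proof rather than their statement. We keep it, since otherwise a small multiple
of $I$ would satisfy \eqref{eq:goal}.} Their method descends from the
\emph{pseudospectral shattering} technique of Banks et al.\ \cite{BGKS} and its
extension to pencils \cite{DDS24}; see \cite{EKN} for a recent survey. Random
matrices are added to the input to separate its eigenvalues. The spectrum is
then halved recursively with approximate spectral projectors, whose errors must
be small enough for the separation to survive at every level. Most of the proof
is spent on these two stages, which raises two questions:
\begin{enumerate}
  \item Can \eqref{eq:goal} be reached this quickly without separating the
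  eigenvalues?
  \item Can every recursive step be made exact, so that no error has to be
  tracked from level to level?
\end{enumerate}

We do both. With $C=A+iB$, pick a random unimodular $\zeta$ and a random
integer $t$ of polynomial size. Orthogonalize the columns of
\[
  (2I+\zeta C^{-H}C)^t
\]
from left to right with respect to the form $x^HCy$, and normalize them. The
result is $X$. A telescoping sum shows that most exponents $t$ work, and the
computation needs only matrix products and QR-type factorizations.
Table~\ref{tab:compare} sets the two results side by side. Both concern exact
arithmetic; we make no floating-point claim (see Section~\ref{sec:compare}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|lll}
  Version & Random choices & Recursion & Complexity\\\hline
  \cite{DDS} & Gaussian and Haar matrices, a grid & Approximate
    & \eqref{eq:old}\\
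  This paper & One phase, one integer & Exact & $O(n^{\omega_0}\log(n/\xi))$
\end{tabular}
\caption{Two inverse-free ways to obtain \eqref{eq:goal} with probability
$1-O(n^{-1})$ when $\xi<n\gamma/\sqrt2$.}\label{tab:compare}
\end{table}

The individual ideas have long histories. Using squaring to accelerate an
iteration for all eigenvectors goes back to Rutishauser and Bauer \cite{RB}.
Our telescoping identity is a version for normal matrices of the monotonicity
of partial traces in the Cholesky LR algorithm \cite{Rut},
\cite[Chapter 8]{Wil} and the Toda flow \cite{DNT}. The phase $\zeta$ plays the
role of the random combination of Hermitian and skew-Hermitian parts used by He
and Kressner \cite{HK}. Multiplying matrix fractions without inverting them is
due to Malyshev \cite{Mal}, Bai, Demmel, and Gu \cite{BDG}, and Benner and
Byers \cite{BB}. Our contribution is to combine these ideas with a random
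stopping time, which gives a bound that depends on neither the spectral gaps
nor the starting basis.

Section~\ref{sec:background} records the one fact about definite pencils that
we need, and Section~\ref{sec:iteration} analyzes the randomly stopped
iteration. Section~\ref{sec:alg} builds the algorithm and proves the theorem.
Section~\ref{sec:compare} compares the argument with other approaches.

\subsection{Notation}

From now on, $n\ge2$ and $(A,B)$ is definite with $\|A\|_2,\|B\|_2\le1$ and
$\gamma(A,B)\ge\gamma>0$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the
spectral and Frobenius norms, $\kappa_2(W)=\|W\|_2\|W^{-1}\|_2$ for the
condition number, $[D,P]=DP-PD$ for the commutator, and $e_1,\dots,e_n$ for the
standard basis.

The computational model is that of \cite{DDS}. Scalar arithmetic, square roots,
and Gaussian samples are exact and have unit cost. (Normalizing a complex or
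real Gaussian gives a uniform phase or a random bit.) Two $n\times n$ matrices
can be multiplied in $O(n^{\omega_0})$ operations, for a fixed
$\omega_0\in(2,3]$. An algorithm is \emph{inverse-free} if it is built from
matrix sums, products, and QR or RQ factorizations, and never inverts a matrix
or solves a linear system.

\section{Background}\label{sec:background}

Let $C=A+iB$. Then $\|C\|_2\le2$ and $|x^HCx|\ge\gamma\|x\|_2^2$ for all $x$.
In particular $C$ is invertible, and we may define
\begin{equation}
  U=C^{-H}C .
\end{equation}
It is classical that $U$ is similar to a unitary matrix \cite{DJ}. We need a
bound on the similarity. Its proof uses the Toeplitz--Hausdorff theorem
\cite[Chapter 1]{HJ}, which says that the field of values
$\mathcal F(C)=\{x^HCx:\|x\|_2=1\}$ is convex.

\begin{lem}\label{lem:unitary}
There is an invertible $W$ with $\kappa_2(W)^2\le2/\gamma$ such that
$D=WUW^{-1}$ is diagonal and unitary.
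\end{lem}
\begin{proof}
The compact convex set $\mathcal F(C)$ lies at distance at least $\gamma$ from
the origin, so some unimodular $w$ satisfies $\re(wz)\ge\gamma$ for all
$z\in\mathcal F(C)$. The Hermitian matrix $G=\frac12(wC+\bar wC^H)$ therefore
has its eigenvalues in $[\gamma,2]$. From $C^HU=C$ and $U^H=C^HC^{-1}$ we get
$U^HC^HU=C^H$, and taking adjoints gives $U^HCU=C$. Thus $U^HGU=G$, meaning
that $G^{1/2}UG^{-1/2}$ is unitary. Write it as $VDV^H$ with $V$ unitary and
$D$ diagonal, and set $W=V^HG^{1/2}$.
\end{proof}

The matrices $U$, $W$, and $D$ appear only in the analysis.

\section{Subspace Iteration at a Random Time}\label{sec:iteration}

Subspace iteration can take arbitrarily long to approach its limit. For a
normal matrix $N$, however, only a bounded number of its iterates can be far
from invariant under $N^HN$.

\begin{lem}[Key Lemma]\label{lem:key}
Let $N\in\mathbb C^{n\times n}$ be normal, let $\mathcal S\subseteq\mathbb C^n$
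be any subspace, and let $\Pi_t$ be the orthogonal projector onto
$N^t\mathcal S$. Then
\[
  \sum_{t=0}^\infty\big\|[N^HN,\Pi_t]\big\|_F^2\le 2n\|N\|_2^4 .
\]
\end{lem}
\begin{proof}
Put $E_t=\Pi_{t+1}N(I-\Pi_t)$. Since $\Pi_{t+1}N\Pi_t=N\Pi_t$, we have
$\Pi_{t+1}N=N\Pi_t+E_t$, and the two summands are orthogonal in the Frobenius
inner product. Normality gives
$\|N\Pi_{t+1}\|_F=\|N^H\Pi_{t+1}\|_F=\|\Pi_{t+1}N\|_F$, so
\begin{equation}\label{eq:telescope}
  \|N\Pi_{t+1}\|_F^2=\|N\Pi_t\|_F^2+\|E_t\|_F^2 .
\end{equation}
Summing over $t$ yields $\sum_t\|E_t\|_F^2\le\|N\|_F^2\le n\|N\|_2^2$.

Relative to the range and kernel of $\Pi_t$, the commutator $[N^HN,\Pi_t]$
consists of two off-diagonal blocks. Up to sign, they are
$\Pi_tN^HN(I-\Pi_t)=(N\Pi_t)^HE_t$ and its adjoint. Hence
$\|[N^HN,\Pi_t]\|_F^2\le2\|N\|_2^2\|E_t\|_F^2$, and the claim follows.
\end{proof}

The lemma sees only the moduli of the eigenvalues of $N$. To apply it to the
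unitary matrix $D$, we rotate $D$ at random and shift it.

\begin{prop}\label{prop:random}
Fix a unitary $D=\diag(d_1,\dots,d_n)$, subspaces
$\mathcal S_1,\dots,\mathcal S_n\subseteq\mathbb C^n$, an integer $T\ge1$, and
$\theta\in(0,1)$. Draw $\zeta$ from the unit circle and $t$ from
$\{1,\dots,T\}$, uniformly and independently. Let $P_k$ be the orthogonal
projector onto $(2I+\zeta D)^t\mathcal S_k$. With probability at least
$1-\theta$,
\[
  \sum_{k=1}^n\big\|[D,P_k]\big\|_F^2\le\frac{21n^6}{\theta^3T}.
\]
\end{prop}
\begin{proof}
The matrix $N=2I+\zeta D$ is normal with $\|N\|_2\le3$. For each $\zeta$,
Lemma~\ref{lem:key} bounds the mean over $t$ of $\sum_k\|[N^HN,P_k]\|_F^2$ by
$162n^2/T$. By Markov's inequality,
\begin{equation}\label{eq:markov}
  \sum_{k=1}^n\big\|[N^HN,P_k]\big\|_F^2\le\frac{324n^2}{\theta T}
\end{equation}
fails with probability at most $\theta/2$.

Next, $N^HN=\diag(h_1,\dots,h_n)$ with $h_j=5+4\re(\zeta d_j)$. For $z\neq0$
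and $s\in[0,1]$, the event $|\re(\zeta z)|<s|z|$ has probability
$\frac2\pi\arcsin s\le s$. Take $s=\theta/n^2$ and $z=d_j-d_l$, and sum over
the fewer than $n^2/2$ pairs $j<l$ with $d_j\ne d_l$. This shows that
\begin{equation}\label{eq:phase}
  |d_j-d_l|\le\frac{n^2}{4\theta}\,|h_j-h_l|\quad\text{for all }j,l
\end{equation}
also fails with probability at most $\theta/2$.

The $(j,l)$ entries of $[D,P_k]$ and $[N^HN,P_k]$ are $(d_j-d_l)(P_k)_{jl}$ and
$(h_j-h_l)(P_k)_{jl}$. When \eqref{eq:markov} and \eqref{eq:phase} both hold,
the sum in the statement is therefore at most
$\frac{n^4}{16\theta^2}\cdot\frac{324n^2}{\theta T}\le\frac{21n^6}{\theta^3T}$.
\end{proof}

Inequality \eqref{eq:phase} only compares one difference with another, so
repeated and clustered eigenvalues need no separate treatment.

\section{Diagonalizing Definite Pencils}\label{sec:alg}

\subsection{Avoiding Inversion}

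We use the standard fact that RQ factorization is no more expensive than matrix
multiplication \cite{Sch,DDH}: given an invertible
$\Phi\in\mathbb C^{m\times m}$, a unitary $Q$ with $\Phi Q$ upper triangular
can be computed in $O(m^{\omega_0})$ operations (see Appendix~\ref{sec:rq}).
One such factorization turns a left fraction $E^{-1}F$ into a right fraction
$SR^{-1}$ with a triangular denominator.

\begin{lem}\label{lem:swap}
Let $E\in\mathbb C^{p\times p}$ be invertible and let
$F\in\mathbb C^{p\times q}$. One RQ factorization of order $p+q$ produces a
pair $(S,R)=\mathbf{SWAP}(E,F)$ such that $ES=FR$ and $R$ is invertible and
upper triangular.
\end{lem}
\begin{proof}
The matrix $\Phi=\left(\begin{smallmatrix}0&I_q\\E&-F\end{smallmatrix}\right)$
is invertible. Take a unitary $Q$ with $\Phi Q$ upper triangular, and let
$\binom SR$ be its first $q$ columns, where $R$ is $q\times q$. Then
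$\binom{R}{ES-FR}$ consists of the first $q$ columns of an invertible upper
triangular matrix, which gives both claims.
\end{proof}

This step is enough for both the powering and the orthogonalization.

\begin{lem}\label{lem:power}
Let $E,F\in\mathbb C^{n\times n}$ with $E$ invertible, and let $t\ge1$ be an
integer. An inverse-free algorithm computes $Y=(E^{-1}F)^tR$, for some
invertible upper triangular $R$, in $O(n^{\omega_0}\log(2t))$ operations.
\end{lem}
\begin{proof}
Say that $(Y,R)$ \emph{represents} $M$ if $Y=MR$ with $R$ invertible and upper
triangular. Then $\mathbf{SWAP}(E,F)$ represents $E^{-1}F$. Suppose that
$(Y_1,R_1)$ and $(Y_2,R_2)$ represent $M_1$ and $M_2$, and let
$(S,R)=\mathbf{SWAP}(R_1,Y_2)$. Since
\[
  Y_1S=M_1R_1S=M_1Y_2R=M_1M_2R_2R,
\]
the pair $(Y_1S,R_2R)$ represents $M_1M_2$. Binary powering reaches the
exponent $t$ with at most $2\log_2t$ such products.
\end{proof}

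The orthogonalization is block Gaussian elimination, with $\mathbf{SWAP}$ in
place of a linear solve. As in \cite{DDS}, we split by congruence so that the
subproblems inherit definiteness.

\begin{lem}\label{lem:tri}
Let $K\in\mathbb C^{m\times m}$ satisfy $x^HKx\ne0$ for all $x\ne0$. An
inverse-free algorithm computes an invertible upper triangular $Z$, with
$Z^HKZ$ lower triangular, in $O(m^{\omega_0})$ operations.
\end{lem}
\begin{proof}
The hypothesis on $K$ implies invertibility, and it passes to congruent
matrices and to principal submatrices. If $m=1$, return $Z=1$. Otherwise
partition $K$ into blocks $K_{11},K_{12},K_{21},K_{22}$ with $K_{11}$ of order
$\lfloor m/2\rfloor$, and let $(S,R)=\mathbf{SWAP}(K_{11},K_{12})$. Because
$K_{11}S=K_{12}R$,
\[
  Z_0=\begin{pmatrix}I&-S\\0&R\end{pmatrix}
  \quad\text{satisfies}\quad
  Z_0^HKZ_0=\begin{pmatrix}K_{11}&0\\ \ast&K'\end{pmatrix}.
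\]
Recursing on $K_{11}$ and $K'$ gives $Z_1$ and $Z_2$, and
$Z=Z_0\diag(Z_1,Z_2)$ has the required properties. The cost obeys
$f(m)=f(\lfloor m/2\rfloor)+f(\lceil m/2\rceil)+O(m^{\omega_0})$, so
$f(m)=O(m^{\omega_0})$.
\end{proof}

\subsection{The Algorithm}

Algorithm~\ref{alg:main} calls each of the last two routines once.

\begin{algorithm}[h]
\caption{Diagonalization by a Random Power (\textbf{EIG-POW})}\label{alg:main}
\textbf{Input:} Hermitian $A,B\in\mathbb C^{n\times n}$, a bound $\gamma>0$, a
tolerance $\xi\in(0,1)$, and a failure probability $\theta\in(0,1)$.\\
\textbf{Requires:} $\|A\|_2,\|B\|_2\le1$ and $\gamma(A,B)\ge\gamma$.\\
\textbf{Output:} $X,\Lambda_A,\Lambda_B$ as in Theorem~\ref{thm:main}.
\begin{algorithmic}[1]
\State Set $C=A+iB$ and let $T$ be the least power of two with
  $T\ge168n^7/(\gamma\theta^3\xi^2)$
\State Draw $\zeta$ from the unit circle and $t$ from $\{1,\dots,T\}$,
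  uniformly and independently
\State Compute $Y$ by Lemma~\ref{lem:power} with $E=C^H$, $F=2C^H+\zeta C$, and
  exponent $t$
\State Compute $Z$ by Lemma~\ref{lem:tri} with $K=Y^HCY$
\State Let $X$ be $YZ$ with its columns scaled to unit length
\State \Return $X$ and the diagonal parts $\Lambda_A,\Lambda_B$ of $X^HAX$ and
  $X^HBX$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $(A,B)$ be an $n\times n$ definite pencil with $\|A\|_2,\|B\|_2\le1$ and
$\gamma(A,B)\ge\gamma>0$, and let $\xi,\theta\in(0,1)$. In exact arithmetic,
the inverse-free algorithm {\normalfont\textbf{EIG-POW}} uses
\[
  O\Big(n^{\omega_0}\log\frac{n}{\xi\gamma\theta}\Big)
\]
operations and returns an invertible $X$ with unit columns and real diagonal
$\Lambda_A,\Lambda_B$. These satisfy \eqref{eq:goal} with probability at least
$1-\theta$.
\end{thm}
\begin{proof}
Take $W$ and $D$ from Lemma~\ref{lem:unitary}. The matrix raised to a power in
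line 3 is
\[
  M=2I+\zeta U=W^{-1}(2I+\zeta D)W,
\]
which is invertible. Hence $Y$ is invertible, and $Y^HCY$ meets the hypothesis
of Lemma~\ref{lem:tri}. Every run therefore finishes in $O(n^{\omega_0}\log T)$
operations, which is the stated bound. The matrices $\Lambda_A,\Lambda_B$ are
real because $X^HAX$ and $X^HBX$ are Hermitian.

By construction, $X=[x_1,\dots,x_n]$ equals $M^t$ times an invertible upper
triangular matrix, and $X^HCX$ is lower triangular. Thus $X$ is invertible, and
the subspaces $\mathcal X_k=\spn(x_1,\dots,x_k)$ satisfy
\begin{equation}\label{eq:flag}
  \mathcal X_k=M^t\spn(e_1,\dots,e_k)
  \qquad\text{and}\qquad
  Cx_j\perp\mathcal X_k\ \text{ for }j>k .
\end{equation}

Let $P_k$ be the orthogonal projector onto $W\mathcal X_k$. For $j>k$, the
identity $C=C^HU$ gives
\begin{equation}\label{eq:entry}
  x_j^HCx_k=(Cx_j)^HW^{-1}DWx_k=(Cx_j)^HW^{-1}[D,P_k]\,Wx_k .
\end{equation}
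The second equality holds because $P_kWx_k=Wx_k$, while $W^{-1}P_kDWx_k$ lies
in $\mathcal X_k$ and so is orthogonal to $Cx_j$. Since $\|C\|_2\le2$ and
$\kappa_2(W)^2\le2/\gamma$, it follows that
$|x_j^HCx_k|^2\le\frac8\gamma\|[D,P_k]\|_F^2$.

By \eqref{eq:flag}, $W\mathcal X_k=(2I+\zeta D)^t\mathcal S_k$, where
$\mathcal S_k=W\spn(e_1,\dots,e_k)$ depends on neither $\zeta$ nor $t$.
Proposition~\ref{prop:random} therefore applies. With probability at least
$1-\theta$, the strictly lower triangular part $L$ of $X^HCX$ satisfies
\[
  \|L\|_F^2\le\frac{8n}{\gamma}\sum_{k=1}^n\big\|[D,P_k]\big\|_F^2
  \le\frac{168n^7}{\gamma\theta^3T}\le\xi^2 .
\]
Finally, $X^HCX=\Lambda_A+i\Lambda_B+L$. Its Hermitian and skew-Hermitian parts
give
\[
  X^HAX-\Lambda_A=\frac{L+L^H}{2},
  \qquad
  X^HBX-\Lambda_B=\frac{L-L^H}{2i},
\]
and both have spectral norm at most $\|L\|_F\le\xi$.
\end{proof}

The main result of \cite{DDS} follows, with a smaller operation count.

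\begin{cor}\label{cor:main}
Let $(A,B)$ be an $n\times n$ definite pencil with $\|A\|_2,\|B\|_2\le1$.
Suppose that $0<\gamma\le\gamma(A,B)$ is given and that
$0<\xi<\min\{1,n\gamma/\sqrt2\}$. A randomized, inverse-free, exact-arithmetic
algorithm uses $O(n^{\omega_0}\log(n/\xi))$ operations to produce an invertible
$X$ with unit columns and real diagonal $\Lambda_A,\Lambda_B$ that satisfy
\eqref{eq:goal} with probability at least $1-1/n$.
\end{cor}
\begin{proof}
Take $\theta=1/n$ in Theorem~\ref{thm:main}. Since $1/\gamma<n/\xi$, we have
$n/(\xi\gamma\theta)<(n/\xi)^3$.
\end{proof}

\begin{remark}
A successful run also controls the conditioning of $X$. For a unit vector $y$,
the number $y^H(\Lambda_A+i\Lambda_B)y$ is a convex combination of the values
$x_j^HCx_j$, so it lies in $\mathcal F(C)$. Hence
$2\|Xy\|_2^2\ge|y^HX^HCXy|\ge\gamma-\xi$. If $\xi\le\gamma/2$, which can be
arranged at no asymptotic cost, then $\|X^{-1}\|_2^2\le4/\gamma$. In that case
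$X$ exactly diagonalizes a Hermitian pencil whose two matrices are within
$4\xi/\gamma$ of $A$ and $B$.
\end{remark}

\section{Comparison with Existing Methods}\label{sec:compare}

To our knowledge, \cite{DDS} contains the only earlier proof of an inverse-free
bound of this strength for arbitrary definite pencils. Its main components
compare with ours as follows.
\begin{enumerate}
  \item \emph{Regularization.} Shattering is derived there from the Wegner- and
  Minami-type estimates of Aizenman et al.\ \cite{APSSS}, Stewart's
  perturbation theory \cite{Ste}, and a Bauer--Fike theorem for structured
  pseudospectra. Here the pencil is never perturbed. The probabilistic input is
  Markov's inequality and the length of a circular arc.
  \item \emph{Subspaces.} Each split there requires a binary search, the
  convergence theory of a weighted Halley iteration \cite{DDS26}, and the
  analysis of a randomized rank-revealing factorization \cite{BDDR}. Here one
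  matrix power supplies all $n$ nested subspaces, and \eqref{eq:telescope} is
  the whole convergence analysis.
  \item \emph{Recursion.} There, shattering must be shown to persist in
  subproblems that are computed only approximately. Here Lemma~\ref{lem:tri} is
  exact, and the error is read off once, in \eqref{eq:entry}.
\end{enumerate}

Another route is to rotate the pencil until one of its matrices is positive
definite, reduce to a Hermitian matrix by Cholesky factorization, and call a
fast Hermitian solver. Shah \cite{Shah} gives such a solver with random
splitting points in place of shattering, together with a finite-precision
analysis. Sobczyk \cite{Sob} gives a deterministic one, based on tridiagonal
reduction and the fast multipole method, that costs
$O(n^{\omega_0}\log n+n^2\operatorname{polylog}(n/\xi))$ operations. We
accordingly claim no complexity record for Hermitian matrices. That route,
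however, has to find the rotation, uses triangular solves, and rests on the
full analysis of the Hermitian solver. The proof above invokes no eigensolver.

Our argument relies on exact arithmetic in an essential way, since the
condition number of $M^t$ can be exponential in $t$. The theorem of \cite{DDS}
is stated in the same model, but the algorithm behind it was designed with
floating-point use in mind, and a simplified version of it performs well in the
experiments reported there. \textbf{EIG-POW} is not a practical substitute for
that algorithm. We also bypass the shattering theorems of \cite{DDS} rather
than reprove them.

\section{Conclusion}

Fast inverse-free diagonalization of definite pencils follows from a
telescoping sum, two scalar random choices, and repeated squaring. Two
questions arise from the proof:
\begin{enumerate}
  \item Can $M^t$ be stored in a factored form that preserves the operation
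  count of Theorem~\ref{thm:main} and needs only polylogarithmic precision?
  \item Normality is what makes \eqref{eq:telescope} telescope. Is there an
  equally simple monotone quantity for general pencils?
\end{enumerate}

\appendix

\section{Fast RQ Factorization}\label{sec:rq}

For completeness, we recall why an invertible $\Phi\in\mathbb C^{m\times m}$
can be factored in $O(m^{\omega_0})$ exact operations. It suffices to apply
Gram--Schmidt to its rows from the bottom up. The resulting rows form a unitary
matrix $Q^H$, and $\Phi Q$ is upper triangular.

A single row is simply normalized. For a block of $r>1$ rows, first process the
lower half recursively to obtain a matrix $V$ with orthonormal rows. Then
replace the upper half $\Phi_1$ by $\Phi_1-(\Phi_1V^H)V$ and process it
recursively. The update takes $O(m/r)$ products of order at most $r$, so the
cost satisfies
\[
  g(r)=g(\lfloor r/2\rfloor)+g(\lceil r/2\rceil)+O(mr^{\omega_0-1}),
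  \qquad g(1)=O(m).
\]
Since $\omega_0-1>1$, this gives $g(m)=O(m^{\omega_0})$.

\end{document}
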